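# Memorization of Frozen Noise Injection Nodes: Sharp Exponents for Norm-Bounded ReLU Networks of Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A Noise Injection Node (NIN) feeds a random number, drawn separately for each example, into a network through trainable weights. Levi et al. observed that training looks the same whether these numbers are resampled or frozen, although frozen values could be memorized. We determine when they can be. Consider binary ReLU classifiers of fixed depth $L\ge2$, arbitrary width and bounded path norm, with $k$ Gaussian NINs of scale $\sigma\ge1$ attached to the first layer. On any $m$ bounded examples, the expected largest difference between the frozen and resampled margin losses is $\min\{1,\sigma^\alpha/\sqrt m\}$, up to logarithms. We find $\alpha$ for all $k$ and $L$. It vanishes for one NIN, equals $1/4$ for two, and increases strictly with depth for three or more. The proof also determines the metric entropy of deep path-norm balls in every fixed dimension, up to logarithms.

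## 1 Introduction

Neural networks that can fit random labels nevertheless generalize on real data [3]. Bounds in terms of weight norms offer one explanation [4–6]. These bounds grow linearly with the scale of the inputs, so a single large input coordinate can make them vacuous.

The NINs of Levi, Bloch, Freytsis and Volansky [1, 2] are such coordinates. Those authors found that a deep ReLU network treats a NIN whose values are fixed before training much like one that is resampled at every epoch. They left the connection with generalization open. The observation is puzzling, because a frozen NIN gives every example a unique tag, and strong noise lets the network read that tag with very small weights.

We ask how strong frozen noise must be before a network of bounded norm can exploit it. For binary classification with a margin loss, fixed depth, and Gaussian NINs at the first layer, we prove the following, up to logarithmic factors:

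1. One frozen NIN cannot be memorized at any strength. The frozen and resampled losses agree to order $m^{-1/2}$, uniformly over the networks.
2. Two frozen NINs can be memorized once $\sigma$ passes $m^2$, and not before. With one hidden layer and $k\ge2$ NINs, the threshold is $m^{(k+2)/(2k-2)}$.
3. For $k\ge3$, each additional layer lowers the exponent of the threshold by an explicit amount.

The closest earlier results concern metric entropy in fixed dimension $d$. For one hidden layer, Siegel and Xu [7] found the exponent $2d/(d+3)$; see also [8, 9]. For deep norm-bounded networks [10, 11], the best bounds we know place the exponent between this value and $\min\{2,d/2\}$, the upper bounds coming from [5, 6] and [12]. We close this gap at every depth.

## 2 Frozen Noise Injection Nodes

Fix training examples $(x_i,y_i)$, $i\le m$, with $|x_i|\le1$ and $y_i=\pm1$. The dimension of $x$ is arbitrary. Example $i$ receives NIN values $\epsilon_i=\sigma\zeta_i$, where the $\zeta_i\sim\mathcal N(0,I_k)$ are independent.

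Write $\phi(t)=\max(t,0)$ and $z=(x,\epsilon)$. Define, with finite sums of any length,

$$
\mathcal F_1=\{z\mapsto w\cdot z:|w|\le1\},\qquad
\mathcal F_{L+1}=\Big\{\sum_jc_j\phi(g_j):\ g_j\in\mathcal F_L,\ \sum_j|c_j|\le1\Big\}.
$$

Thus $\mathcal F_L$ consists of the networks with $L$ weight layers and path norm $\|f\|\le1$, where first-layer rows are measured in the Euclidean norm. Its members are 1-Lipschitz and positively homogeneous. A constant coordinate of $x$ supplies biases in every layer, and these count toward the norm.

With the margin loss $\ell(t)=\min\{1,\phi(1-t)\}$, the frozen and resampled training losses are

$$
\mathcal L_{\rm fr}(f)=\frac1m\sum_{i=1}^m\ell\big(y_if(x_i,\epsilon_i)\big),\qquad
\mathcal L_{\rm re}(f)=\mathbb E_\epsilon\,\mathcal L_{\rm fr}(f).
$$

For a fixed norm budget $R>0$, define the *freezing gap*

$$
\Delta=\mathbb E\sup_{f\in R\mathcal F_L}\big|\mathcal L_{\rm fr}(f)-\mathcal L_{\rm re}(f)\big|.
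$$

Standard norm bounds give $\Delta=O(\sigma/\sqrt m)$ for $\sigma\ge1$.

## 3 Phases of Memorization

Put $d=k-1$. For $d\ge1$ and $L\ge2$, define

$$
s_2=\frac{d+3}2,\qquad
s_{L+1}=2+\frac d2-\frac d{s_L}\quad(d\ne2),\qquad
s_L=2+\frac1{2^L-2}\quad(d=2).
\tag{1}
$$

Set $\alpha=d/(2s_L)$ for $k\ge2$, and $\alpha=0$ for $k=1$.

For $d=1$ we have $s_L=2$ at every depth. For $d\ge2$, the sequence decreases strictly to $\max\{2,d/2\}$. When $d\ge3$ this holds because the recursion is increasing in $s_L$ and $s_{L+1}-s_L=-(s_L-2)(s_L-d/2)/s_L$. In particular, $\alpha<1$ always.

**Theorem 1.** *Fix $k\ge1$, $L\ge2$ and $R>0$. There is $C=C(k,L,R)$ such that, for all $m\ge2$, all $\sigma\ge1$ and every training set as above,*

$$
\frac{1}{C\log^C(2m)}\ \le\ \frac{\Delta}{\min\{1,\sigma^\alpha/\sqrt m\}}\ \le\ C\log^C(2m).
$$

*For i.i.d. examples, the upper bound also holds with $\mathcal L_{\rm re}$ replaced by the population loss under fresh noise.*

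For $k\ge2$, the transition therefore occurs at $\sigma\approx m^{s_L/d}$. The first few exponents $s_L/d$ are:

| NINs | $L=2$ | $L=3$ | $L=4$ | limit as $L\to\infty$ |
|---|---|---|---|---|
| 2 | $2$ | $2$ | $2$ | $2$ |
| 3 | $5/4$ | $13/12$ | $29/28$ | $1$ |
| 4 | $1$ | $5/6$ | $23/30$ | $2/3$ |
| 5 | $7/8$ | $5/7$ | $13/20$ | $1/2$ |

The same threshold governs penalized training.

**Corollary 2.** *Fix $k$, $L\ge2$ and $\kappa,\varepsilon>0$, and let $m\to\infty$ with $\sigma\ge1$. Let $\hat f$ minimize $\mathcal L_{\rm fr}(f)+\kappa\|f\|$ over depth-$L$ networks, up to $o(1)$. The following hold in probability.*

*Equivalent phase.* If $k=1$, or if $k\ge2$ and $\sigma\le m^{s_L/d-\varepsilon}$, then $\hat f$ also minimizes $\mathcal L_{\rm re}(f)+\kappa\|f\|$ up to $o(1)$.

*Memorizing phase.* If $k\ge2$ and $\sigma\ge m^{s_L/d+\varepsilon}$, then $\mathcal L_{\rm fr}(\hat f)\to0$ and $\|\hat f\|\to0$. In particular, $\sup_{|x|\le1}|\hat f(x,0)|\to0$.

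In the second phase, the network fits almost all the labels, but its output vanishes when the NINs are switched off. This happens however easy the original task is.

The path norm is at most the product of the Frobenius norms of the layers, so the upper bound in Theorem 1 also covers networks for which that product is bounded. At depth two, the two constraints define the same functions, and padding with extra layers costs a constant factor. The lower bound therefore carries over too when $L=2$ or $k\le2$.

## 4 Relating the Freezing Gap and Metric Entropy

A network of bounded norm differs from $f(0,\epsilon)$ by a bounded amount. Large noise can therefore add capacity only through homogeneous functions of $\epsilon$. For one NIN, these form the two-dimensional space spanned by $\phi(\pm\epsilon)$. For several NINs, they depend on $d=k-1$ angles, and increasing $\sigma$ makes finer angular structure usable.

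Let $\mathcal B_L$ be the class $\mathcal F_L$ with input $\zeta\in\mathbb R^k$ alone. Setting $\zeta=(u,1)$ turns its members into ordinary networks with biases on $\mathbb R^d$. Let $H_L(\delta)$ be the logarithm of their $\delta$-covering number in the supremum norm on $[-1,1]^d$.

**Theorem 3.** *For fixed $d\ge1$ and $L\ge2$, as $\delta\to0$, the entropy $H_L(\delta)$ equals $\delta^{-d/s_L}$ up to powers of $\log(1/\delta)$.*

Appendix A proves the upper bound. It tests networks against small groups of points on which every convex Lipschitz function is nearly affine on average. The strategy follows geometric discrepancy theory [8, 13], with a convexity defect in place of the number of hyperplane crossings. The pigeonhole step is the classical one from the approximation of convex bodies [14].

Appendix B proves the lower bound. It writes a random function as a sum of rapidly oscillating ridge functions multiplied by slowly varying envelopes, in the manner of the fast Fourier transform. Each multiplication uses one layer, and the envelopes are built recursively.

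Appendix C restores the data and proves Theorem 1 and Corollary 2.

## 5 Conclusions

Among norm-bounded ReLU networks, a single frozen NIN is interchangeable with a resampled one at every strength. This gives a setting in which the observation of [1] is a theorem. With two or more NINs, the equivalence ends at a threshold whose exponent we have found for every depth.

These results concern function classes and penalized minimizers. We do not prove that unregularized SGD keeps the norm bounded, or that it finds the memorizing networks. We also leave open the exact exponents under a Frobenius constraint when $k\ge3$ and $L\ge3$.

## Appendix A. Entropy Upper Bound Derivation

Constants $c,C>0$ depend only on fixed parameters. The symbol $\lesssim$ also hides powers of a logarithm: of the inverse accuracies here, of $2N$ in Appendix B, and of $2m$ in Appendix C. Independent standard Gaussians are denoted by $\gamma$ and independent uniform signs by $\xi$. We write $[t]_a$ for $t$ clipped to $[-a,a]$, and $\mathsf N$ for covering numbers.

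We use the standard symmetrization and contraction inequalities [15]. We also use the bounds of Sudakov and Dudley [15]: for $0\in A\subset\mathbb R^n$, $t>0$ and $t_0\ge0$,

$$
ct\sqrt{\log\mathsf N_2(A,t)}\le\mathbb E\sup_{a\in A}|\gamma\cdot a|
\le Ct_0\sqrt n+C\int_{t_0}^\infty\sqrt{\log\mathsf N_2(A,r)}\,dr.
$$

### A.1 Shattering and convexity

A finite set $S\subset[-1,1]^d$ is *$\delta$-shattered* by $\mathcal B_L$ if, for all signs $(e_u)_{u\in S}$, some $f\in\mathcal B_L$ satisfies $e_uf(u)\ge\delta$ on $S$. The class is convex and symmetric, so this agrees with the usual definition that allows offsets. Shattered sets are $2\delta$-separated, so $|S|\le C\delta^{-d}$.

Let $\operatorname{fat}_L(\delta;U)$ be the largest size of a shattered subset of $U$. By [16], a uniformly bounded class on $n$ points has supremum-norm entropy at accuracy $t\le1$ at most $C(1+\operatorname{fat}(ct))\log^2(2n/t)$. Applying this to a $t$-net of $U$ gives

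$$
\log\mathsf N_\infty(\mathcal B_L|_U,t)\lesssim1+\operatorname{fat}_L(ct;U).
\tag{2}
$$

It therefore suffices to bound the size of shattered sets.

Every $f\in\mathcal B_L$ is a difference $f_+-f_-$ of convex 1-Lipschitz functions on $\mathbb R^d$. This follows by induction from $\phi(g_+-g_-)=\max(g_+,g_-)-g_-$.

This already settles $d=1$. Assign alternating signs to shattered points $u_1<\dots<u_n$, with $n\ge3$. The consecutive difference quotients of $f$ alternate in sign and have total variation at most 4. Hence $\sum_i2\delta/(u_{i+1}-u_i)\le4$, and Cauchy–Schwarz gives $n\le C\delta^{-1/2}$.

For general $d$, call a set $G$ of $d+2$ points a *group*. Choose a unit vector $\psi_G\in\mathbb R^G$ orthogonal to all affine functions, and write $\psi_G(f)=\sum_{u\in G}\psi_G(u)f(u)$. If $F$ is convex with subgradients $p(u)$, then

$$
0\le F(v)-F(u)-p(u)\cdot(v-u)\le(p(v)-p(u))\cdot(v-u).
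$$

It follows that

$$
|\psi_G(F)|\le D_G(p):=\sum_{u,v\in G}(p(u)-p(v))\cdot(u-v).
\tag{3}
$$

**Lemma 4.** *Let $S$ be $\delta$-shattered by $\mathcal B_{L+1}$. Give weights $\pi_G\ge0$ to groups in $S$ of diameter at most $Ch$. Suppose that*

$$
\Pi:=\sum_G\pi_G\ge1,\qquad
\max_u\sum_{G\ni u}\pi_G\le C,\qquad
\sup_{f\in\mathcal B_{L+1}}\sum_G\pi_G|\psi_G(f)|\le D.
$$

*Put $\chi_\lambda(t)=[t]_{2\lambda}-[t]_\lambda$, and let $\mathcal V_\lambda$ be the set of vectors $\big(\chi_\lambda(\psi_G(\phi(g)))\big)_G$ with $g\in\mathcal B_L$. Then, with $\lambda_0=c\delta|S|^{-d-2}$,*

$$
\Pi\delta\lesssim\max_{\lambda_0\le\lambda\le Ch}
\sqrt{\min\{\Pi,D/\lambda\}}\int_0^\lambda\sqrt{\log\mathsf N_\infty(\mathcal V_\lambda,t)}\,dt.
\tag{4}
$$

*Proof.* Let $\nu=\sum_G\sqrt{\pi_G}\,\gamma_G\psi_G\in\mathbb R^S$. Its coordinate variances are at most $C$ and sum to $\Pi$, so $\mathbb E\|\nu\|_1\ge c\Pi$. Shattering and the definition of $\mathcal B_{L+1}$ give

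$$
c\Pi\delta\le\mathbb E\sup_{f\in\mathcal B_{L+1}}\nu\cdot f
=\mathbb E\sup_{g\in\mathcal B_L}\Big|\sum_G\sqrt{\pi_G}\,\gamma_G\,\psi_G(\phi(g))\Big|.
$$

Each coefficient $t=\psi_G(\phi(g))$ satisfies $|t|\le Ch$. Decompose it as $[t]_{\lambda_0}+\sum_\lambda\chi_\lambda(t)$, where $\lambda$ runs over the logarithmically many values $2^j\lambda_0\le Ch$. There are at most $|S|^{d+2}$ groups, so the first term contributes at most $\lambda_0\Pi|S|^{d+2}$. This is absorbed on the left when the constant in $\lambda_0$ is small.

The set $\mathcal V_\lambda$ contains 0. Each of its vectors has entries bounded by $\lambda$ and support of total weight at most $\mu=\min\{\Pi,D/\lambda\}$. The $\pi$-weighted Euclidean distance on $\mathcal V_\lambda$ is therefore at most $\sqrt{2\mu}$ times the supremum distance. Dudley's bound gives (4). ∎

### A.2 The case $d\ge3$

**Lemma 5.** *Let $S\subset[-1,1]^d$ have $n\ge n_0(d)$ points, and put $h=Cn^{-1/d}$. There are weights satisfying the three conditions of Lemma 4 with $\Pi=n$ and $D=Cnh^2$.*

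*Proof.* Consider the following game. One player chooses a group of diameter at most $h$. The other chooses a probability measure $q$ on $S$ and a field $p:S\to\mathbb R^d$ with $|p|\le1$ and $(p(u)-p(v))\cdot(u-v)\ge0$ for all $u,v$. The first player pays

$$
h^{-2}D_G(p)+nq(G).
$$

This is linear in $(p,q)$, which ranges over a compact convex set.

Given $(p,q)$, at least $n/2$ points have $q(u)\le2/n$. Their images $u+p(u)$ lie in $[-2,2]^d$, so some $d+2$ of these images are within distance $h$ of each other. For any two of the corresponding points,

$$
|u-v|^2+2(p(u)-p(v))\cdot(u-v)\le h^2.
$$

These points form an admissible group with payment at most $C$.

By the minimax theorem, a single distribution $\bar\pi$ on groups has expected payment at most $C$ against every $(p,q)$. Set $\pi=n\bar\pi$. Both terms of the payment are nonnegative. Taking $q$ to be a point mass bounds $\sum_{G\ni u}\pi_G$. Taking $p$ to be a subgradient field of $f_\pm$ and using (3) gives the bound on $D$. ∎

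Suppose $H_L(t)\lesssim t^{-\beta}$ with $\beta<2$, and let $n\ge n_0$ points be $\delta$-shattered by $\mathcal B_{L+1}$. The map from $g$ to $\mathcal V_\lambda$ is Lipschitz in the supremum norm. Lemmas 4 and 5 therefore give

$$
\delta\lesssim h^{d/2}\max_{\lambda\le Ch}\min\{1,h/\sqrt\lambda\}\,\lambda^{1-\beta/2}.
$$

For $L=1$, take $\beta=0$. The maximum is $O(h^{3/2})$, so $\delta\lesssim h^{s_2}$.

For $L\ge2$, take inductively $\beta=d/s_L$, which lies in $[1,2)$ because $d\ge3$. The maximum is attained at $\lambda=h^2$, so $\delta\lesssim h^{d/2+2-\beta}=h^{s_{L+1}}$.

In both cases $n\lesssim\delta^{-d/s_{L+1}}$, and (2) completes the induction.

### A.3 The case $d=2$

Here $\beta<1$, so the large coefficients matter and we must control where they occur.

Let $F$ be convex and 1-Lipschitz. Partition $[-1,1]^2$ into dyadic squares $Q$ of side $\rho\le1$, and let $a_Q(F)$ be the diameter of the set of subgradients on $Q$. Then

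$$
\sum_Qa_Q(F)\le C/\rho.
\tag{5}
$$

To see this, subtract a supporting affine function at the centre $z$ of $Q$, so that $F\ge0=F(z)$. Every subgradient on $Q$ now has norm at most $\rho^{-1}\sup_{B(z,2\rho)}F$. This ball lies in the convex hull of the points $z\pm3\rho e_j$, and hence

$$
\rho\,a_Q(F)\le2\sum_{j=1,2}\big(F(z+3\rho e_j)-2F(z)+F(z-3\rho e_j)\big).
$$

Both sides are unchanged by the subtraction. The second differences telescope to $O(\rho)$ along each of the $2/\rho$ rows or columns, which proves (5).

Put $\tau_L=1/(2^L-2)$, so that $\tau_{L+1}=\tau_L/(2+2\tau_L)$. We prove by induction that, for $L\ge2$ and every union $U$ of $P$ dyadic squares of side $r\le1$,

$$
\operatorname{fat}_L(\delta;U)\lesssim P+r^{\tau_L}/\delta.
\tag{6}
$$

Taking $P=4/r^2$ and $r\asymp\delta^{1/(2+\tau_L)}$ then gives the required bound $\delta^{-2/s_L}$.

Let $S\subset U$ be $\delta$-shattered by $\mathcal B_{L+1}$. Pass through the dyadic squares from small to large, stopping at side $r$. In each square, form groups of four unused points until at most three remain. A square inherits at most twelve points, so

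$$
|S|\le3P+12\sum_hn_h,
$$

where $n_h$ counts the squares of side $h$ in which a group is formed. Only $\delta\le h\le r$ can occur. It suffices to prove $n_h\delta\lesssim h^{\tau_{L+1}}$.

Keep one group from each such square, with weight 1. For any dyadic square $Q$ containing one of these groups, (3) gives

$$
|\psi_G(f)|\le Ch\big(a_Q(f_+)+a_Q(f_-)\big).
\tag{7}
$$

By (5) with $\rho=h$, Lemma 4 applies with $\Pi=n_h$ and $D=C$.

If $L=1$, the entropy in (4) is logarithmic. Thus $n_h\delta\lesssim h^{1/2}=h^{\tau_2}$, which starts the induction.

If $L\ge2$, choose a dyadic $\rho\in[h,1]$. By (5) and (7), the support of each vector in $\mathcal V_\lambda$ lies in at most $P_\lambda=Ch/(\lambda\rho)$ squares of side $\rho$. If $P_\lambda<1$, then $\mathcal V_\lambda=\{0\}$. Otherwise there are at most $(C/\rho^2)^{P_\lambda}$ choices of these squares. Given the squares, the vector is a Lipschitz function of the restriction of $g$ to their union. So (2) and the induction hypothesis yield

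$$
\log\mathsf N_\infty(\mathcal V_\lambda,t)\lesssim\frac h{\lambda\rho}+\frac{\rho^{\tau_L}}t.
$$

Substituting in (4) gives $n_h\delta\lesssim\sqrt{h/\rho}+\rho^{\tau_L/2}$. Choosing $\rho\asymp h^{1/(1+\tau_L)}$ gives $h^{\tau_{L+1}}$, as required. ∎

## Appendix B. Construction of Memorizing Networks

Fix $\Omega=[-B,B]^d$ with $B\ge1$. Let $\|\cdot\|_{(L)}$ be the norm whose unit ball is the uniform closure of $\mathcal B_L$ on $\Omega$. For complex functions, add the norms of the real and imaginary parts. We have

$$
\|1\|_{(L)}\le1,\qquad\|F\|_\infty\le C\|F\|_{(L)},\qquad\|F\|_{(L+1)}\le2\|F\|_{(L)}.
$$

For $\varphi\in C^2$ and $|t|\le b$, Taylor's formula reads

$$
\varphi(t)=\varphi(0)+\varphi'(0)t+\int_0^b\big(\varphi''(a)\phi(t-a)+\varphi''(-a)\phi(-t-a)\big)\,da.
$$

For real $F$ with $|F|\le b$, it gives

$$
\|\varphi(F)\|_{(L+1)}\le C\Big(|\varphi(0)|+|\varphi'(0)|\,\|F\|_{(L)}+(\|F\|_{(L)}+b)\int_{-b}^b|\varphi''|\Big).
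\tag{8}
$$

Apply this to $4FG=(F+G)^2-(F-G)^2$, after normalizing both supremum norms to 1. We obtain

$$
\|FG\|_{(L+1)}\le C\big(\|F\|_{(L)}\|G\|_\infty+\|F\|_\infty\|G\|_{(L)}\big).
\tag{9}
$$

A *field* of bandwidth $N\ge1$ and variance $V$ is a finite sum $T(u)=\sum_nc_n\gamma_ne^{i\omega_n\cdot u}$. Here the $\gamma_n$ are independent standard complex Gaussians, $|\omega_n|\le N$ and $\sum_n|c_n|^2=V$. Dudley's bound gives $\mathbb E\|T\|_\infty\lesssim\sqrt V$.

**Lemma 6.** *For $L\ge2$, every such field satisfies $\mathbb E\|T\|_{(L)}\lesssim N^{s_L}\sqrt V$.*

*Proof.* **Depth two.** This case is the known Sobolev embedding [9, 17], whose proof we recall. Let $F$ be $T$ times a fixed smooth compactly supported cutoff equal to 1 on $\Omega$. Fourier inversion in polar coordinates gives

$$
F(u)=c\int_{S^{d-1}}\varphi_v(v\cdot u)\,dv,\qquad
\varphi_v(t)=\int_0^\infty\hat F(rv)e^{irt}r^{d-1}\,dr.
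$$

By (8), $\|\varphi_v(v\cdot u)\|_{(2)}\le C\|\varphi_v\|_{H^2(\mathbb R)}$. Plancherel and Cauchy–Schwarz then give

$$
\|T\|_{(2)}^2\le C\int(1+|\omega|)^{d+3}|\hat F(\omega)|^2\,d\omega.
$$

The right side has expectation at most $CN^{d+3}V$. This proves the case $L=2$, and also every depth when $d=1$.

**Induction for $d\ge3$.** Put $M=N^{2/s_L}\le N$. Divide the frequency ball into $J\le C(N/M)^d$ cells of diameter at most $M$, and choose a point $\omega^{(j)}$ in each. Then

$$
T=\sum_je^{i\omega^{(j)}\cdot u}\,T_j,
$$

where $T_j$ is a field of bandwidth $M$ and variance $V_j$, with $\sum_jV_j=V$. By (8), each exponential has depth-$L$ norm at most $CN^2$. So (9) gives

$$
\mathbb E\|T\|_{(L+1)}\lesssim(M^{s_L}+N^2)\sum_j\sqrt{V_j}
\lesssim N^2(N/M)^{d/2}\sqrt V=N^{s_{L+1}}\sqrt V.
$$

**Induction for $d=2$.** Put $M=N^{1/(s_L-1)}\le N$ and $K=\lceil N/M\rceil$. Take a $1/K$-net of $O(K)$ unit vectors $v$. Assign each frequency to a point $Mlv$, with integer $0\le l<K$, within distance $2M$ of it. This gives

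$$
T=\sum_{v,l}e^{iMl\,v\cdot u}\,T_{v,l},
$$

with independent fields $T_{v,l}$ of bandwidth $2M$. Let $\Phi(t)=K^{-1}\sum_{l=0}^{K-1}e^{ilt}$. Discrete Fourier inversion in $l$ yields

$$
T=\sum_v\sum_{j=0}^{K-1}\Phi\Big(Mv\cdot u-\frac{2\pi j}K\Big)\,\widetilde T_{v,j},\qquad
\widetilde T_{v,j}=\sum_le^{2\pi ilj/K}\,T_{v,l}.
$$

Each $\widetilde T_{v,j}$ is a field of bandwidth $2M$. Its variance $V_v$ does not depend on $j$, and $\sum_vV_v=V$.

We have $|\Phi|\le1$ and $|\Phi'|\le K$. Summation by parts gives $|\Phi''(t)|\le C\min\{K^2,K/|t|\}$ on $[-\pi,\pi]$, so the integral of $|\Phi''|$ over a period is $\lesssim K$. By (8), each ridge factor has norm $\lesssim M^2K\asymp MN=M^{s_L}$. Applying (9),

$$
\mathbb E\|T\|_{(L+1)}\lesssim K\,MN\sum_v\sqrt{V_v}\lesssim N^{5/2}M^{-1/2}\sqrt V.
$$

The exponent of $N$ is $\frac52-\frac1{2(1+\tau_L)}=2+\tau_{L+1}=s_{L+1}$. ∎

Now divide $\Omega$ into $N^d$ equal cubes $Q$. Fix a smooth bump $0\le b\le1$, supported inside the unit cube and equal to 1 on a smaller cube, its *plateau*. Let $b_Q$ be its rescaled copy in $Q$.

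**Lemma 7.** *For $L\ge2$, we have $\mathbb E\big\|\sum_Q\xi_Qb_Q\big\|_{(L)}\lesssim N^{s_L}$.*

*Proof.* By Jensen's inequality we may replace the signs by complex Gaussians, at a constant cost. Expand the sum in a Fourier series on $\Omega$. Up to a phase, its coefficient at $n\in\mathbb Z^d$ is

$$
N^{-d/2}\,\hat b(2\pi n/N)\,\tilde\gamma_{n\bmod N}.
$$

Here $\tilde\gamma$ is the unitary discrete Fourier transform of $(\gamma_Q)$, so it is again standard Gaussian.

For $j\in\mathbb Z^d$, the terms with $n\in jN+[0,N)^d$ therefore form a field of bandwidth $CN(1+|j|)$. Its variance decays faster than any power of $|j|$, uniformly in $N$. Sum Lemma 6 over $j$. ∎

By Markov's inequality, at least half of the $2^{N^d}$ sign patterns have norm at most some $A\lesssim N^{s_L}$. After division by $A$, these functions lie in the closure of $\mathcal B_L$ and are $2/A$-separated. Taking $B=1$ proves the lower bound in Theorem 3.

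**Returning to the NIN values.** Write $u=(\zeta_1,\dots,\zeta_d)/\zeta_k$. To handle both signs of $\zeta_k$, replace each first-layer unit $\phi(w\cdot\zeta)$ by

$$
\tfrac12\big(|w\cdot\zeta|+|w\cdot\zeta+C\zeta_k|-C|\zeta_k|\big).
$$

For large $C$, this even function agrees with the original unit on $\Omega\times\{1\}$. The replacement multiplies the path norm by at most a constant.

Hence, for any real $F$ of finite norm, there is a finite network equal to $2B|\zeta_k|\widetilde F(u)$ whenever $u\in\Omega$, where $\|\widetilde F-F\|_\infty\le1/4$. Call it $f_F$ when viewed as a function of $\epsilon=\sigma\zeta$. Then

$$
\|f_F\|\le C\|F\|_{(L)}/\sigma.
\tag{10}
$$

Call example $i$ *good* if $u_i$ lies on a plateau and $|\zeta_{i,k}|\ge1/B$. If $i$ is good and $|F(u_i)|\ge3/4$, then $f_F(\epsilon_i)$ has the sign of $F(u_i)$ and magnitude at least 1.

## Appendix C. Further Details on the Freezing Gap

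### C.1 Upper bound in Theorem 1

Since $\Delta\le1$, we may assume $\sigma^{2\alpha}\le m$. Condition on the noise, and give $\mathbb R^m$ the normalized Euclidean metric. For $l\le L$ and $f\in\mathcal F_l$, write

$$
f=f^0+e,\qquad f^0(\epsilon)=f(0,\epsilon).
$$

Then $f^0\in\mathcal B_l$, and $|e|\le1$ on the examples. Let $\mathcal U_l$ be the set of vectors $([f^0(\epsilon_i)]_{1+1/R})_i$, and let $\mathcal E_l$ be the set of vectors $(e(x_i,\epsilon_i))_i$. We claim that, outside an event of probability $1/m$,

$$
\log\mathsf N(\mathcal U_l,t)\lesssim\sigma^{2\alpha}/t^2\qquad(cm^{-1/2}\le t\le1).
\tag{11}
$$

For $k=1$, we have $f^0=c_+\phi(\epsilon)+c_-\phi(-\epsilon)$. Each clipped coordinate is a bounded monotone function of one of these two coefficients. Hence $\mathsf N(\mathcal U_l,t)\le(Cm/t)^2$, whatever the noise values are.

For $k\ge2$, we have $\max_i|\zeta_i|\le C\sqrt{\log m}$ with probability at least $1-1/m$. By homogeneity, $f^0$ is determined by its values on the $2k$ faces of $[-1,1]^k$. Apply Theorem 3 on each face, at accuracy $t/(C\sigma\sqrt{\log m})$. Since $d/s_l\le2\alpha<2$ and $\log\sigma\le C\log m$, this gives (11). For $l=1$ the entropy is only logarithmic.

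Put $\mathcal G(A)=m^{-1/2}\,\mathbb E\sup_{a\in A}|\gamma\cdot a|$. Since $|x_i|\le1$, we have $\mathcal G(\mathcal E_1)\le1$.

The set $\mathcal E_{l+1}$ is the absolutely convex hull of the vectors $\phi(f^0+e)-\phi(f^0)$, $f\in\mathcal F_l$. Because $|e|\le1$, this expression is unchanged by clipping $f^0$. It is thus a bounded, coordinatewise Lipschitz function of a pair in $\mathcal U_l\times\mathcal E_l$. By (11) and Sudakov's bound, these vectors have entropy $\lesssim(\sigma^{2\alpha}+\mathcal G(\mathcal E_l)^2)/t^2$. Dudley's bound, truncated at $m^{-1/2}$, gives

$$
\mathcal G(\mathcal E_{l+1})\lesssim\sigma^\alpha+\mathcal G(\mathcal E_l).
$$

Therefore $\mathcal G(\mathcal E_L)\lesssim\sigma^\alpha$.

The loss $\ell(y_iR(f^0+e))$ is also bounded, Lipschitz and unchanged by the clipping. The same argument gives $\mathcal G\lesssim\sigma^\alpha$ for the set of loss vectors. Symmetrization, followed by comparison of signs with Gaussians, yields $\Delta\lesssim\sigma^\alpha/\sqrt m$. The exceptional event contributes $O(1/m)$. For i.i.d. examples, symmetrize over the examples as well. ∎

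### C.2 Lower bound in Theorem 1

The single network $f=R\epsilon_1/(2\sigma)$, which reads only the first NIN, belongs to $R\mathcal F_L$. Its losses are i.i.d., bounded and nonconstant, with a law independent of $\sigma$. Thus $\Delta\ge c/\sqrt m$, which settles $k=1$.

For $k\ge2$, restrict to networks that ignore $x$, and write $\ell_i=\ell(y_if(\epsilon_i))$. The mean of $\ell_i$ depends on $i$ only through $y_i$, so $\mathbb E\sup_f|\sum_i\xi_i\mathbb E\ell_i|\le2\sqrt m$. Apply the lower symmetrization inequality, then Jensen's inequality in the signs of the examples that are not good. This gives

$$
2m\Delta+2\sqrt m\ \ge\ \mathbb E\sup_f\sum_{i\ \rm good}\xi_i\ell_i.
\tag{12}
$$

Take $B=1$. Let $N$ be the largest integer such that $N^d\le m$ and $CN^{s_L}\log^C(2N)\le R\sigma$, with $C$ large. If no such positive integer exists, $\sigma$ is bounded and $\Delta\ge c/\sqrt m$ suffices. Otherwise $N^d\gtrsim\min\{m,\sigma^{2\alpha}\}$.

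Let $S_Q$ be the sum of $\xi_iy_i$ over the good examples in $Q$. Put $c_Q=-\operatorname{sign}S_Q$, breaking ties by fair coins. Given the noise, the $c_Q$ are independent uniform signs, independent of all the $|S_Q|$.

Let $F=\sum_Qc_Qb_Q$. By Lemma 7 and (10), $f_F\in R\mathcal F_L$ on an event of probability at least $1/2$ that depends only on these signs. On this event use $f_F$, whose loss at a good example in $Q$ is $(1-y_ic_Q)/2$. Otherwise use $f=0$. The right side of (12) is then at least

$$
\frac14\sum_Q\mathbb E|S_Q|-\sqrt m.
$$

The number of good examples in $Q$ is binomial with mean at least $cm/N^d\ge c$. Khintchine's inequality therefore gives $\mathbb E|S_Q|\ge c\sqrt{m/N^d}$. Hence

$$
2m\Delta\ge c\sqrt{mN^d}-3\sqrt m.
$$

Together with $\Delta\ge c/\sqrt m$, this gives $\Delta\ge c\sqrt{N^d/m}$, as required. ∎

### C.3 Proof of Corollary 2

The zero network has objective 1. Approximate minimizers of either objective therefore eventually lie in $(2/\kappa)\mathcal F_L$. In the equivalent phase, Theorem 1 shows that the two objectives differ by $o(1)$ uniformly on this set, in probability. This proves the first assertion.

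For the memorizing phase, fix $a>0$. The law of $u$ has a bounded density. We can therefore choose $B$, and then the plateau, so that each example is good with probability at least $1-a$, for every $N$.

Take $N=\lceil(m\log m)^{1/d}\rceil$. A given example shares its cube with another with probability at most $Cm/N^d=o(1)$. Let $Q(i)$ be the cube containing $u_i$, with $b_{Q(i)}=0$ if $u_i\notin\Omega$, and set

$$
F=\sum_iy_i\big(b_{Q(i)}-\mathbb E\,b_{Q(i)}\big).
$$

The subtracted function has supremum norm at most $Cm/N^d=o(1)$. For large $m$, every good example that is alone in its cube thus has $y_iF(u_i)\ge3/4$, and so has zero loss under $f_F$. Hence $\mathbb E\,\mathcal L_{\rm fr}(f_F)\le a+o(1)$.

Let $n_Q$ count the examples in $Q$. These counts are binomial with bounded means, so $\mathbb E\max_Qn_Q\le C\log m$. Symmetrization, contraction and Lemma 7 give

$$
\mathbb E\|F\|_{(L)}\le2\,\mathbb E\Big\|\sum_i\xi_ib_{Q(i)}\Big\|_{(L)}
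\le2\,\mathbb E\max_Qn_Q\cdot\mathbb E\Big\|\sum_Q\xi_Qb_Q\Big\|_{(L)}\lesssim m^{s_L/d}.
$$

By (10), $\mathbb E\|f_F\|\lesssim m^{-\varepsilon}\to0$. Since $a$ was arbitrary, the infimum of the frozen objective tends to zero in probability. Both of its terms are nonnegative, so $\mathcal L_{\rm fr}(\hat f)\to0$ and $\|\hat f\|\to0$. Finally, $|\hat f(x,0)|\le\|\hat f\|$ whenever $|x|\le1$. ∎
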